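# The price of dropping strict complementarity in inexact restoration for bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact-restoration method of Andreani, Castro, Chela, Friedlander and Santos was analyzed under lower-level strict complementarity. Its authors proposed to remove this hypothesis by using feasibility measures that retain an error bound without it. We study the cost of this remedy when there is one upper-level variable and the lower level is a quadratic program on the nonnegative orthant with condition number at most $\kappa$. We keep the method's monotone merit test, without multiplier terms and with the penalty parameter bounded away from one. For fixed $\kappa\ge1024$ and $\varepsilon\to0$, we construct problems on which every run from a given feasible point needs $\varepsilon^{-\Omega(\kappa^{3/2})}$ iterations to become $\varepsilon$-stationary, for every measure with a uniform Lipschitz error bound. Conversely, $\varepsilon^{-O(\kappa^{3/2})}$ iterations suffice, in any lower-level dimension, with exact restoration, exact line search and no sign constraints on the tangent step. Both results come from determining, up to an absolute factor in the exponent, how often the derivative of the lower-level solution can change by $\varepsilon$.

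**Keywords** Bilevel programming · Inexact restoration · Complexity · Parametric quadratic programming

## 1 Introduction

We consider bilevel problems of the form

$$
\begin{aligned}
&\underset{x,y}{\text{Minimize}}\quad F(x,y)\\
&\text{s.t.}\quad x\in[0,1],\qquad y=\arg\min_{y\ge0}\ \tfrac12y^TQy+(xg+g_0)^Ty,
\end{aligned}\tag{1}
$$

where $y\in\mathbb R^m$ and $Q$ is symmetric positive definite with condition number at most $\kappa$. The lower-level solution $y(x)$ and its multiplier $\gamma(x)$ are unique. Linear independence and the second-order condition hold at every $x$, but strict complementarity may fail.

Andreani et al. [2] adapted the inexact-restoration method of Martínez [11] to bilevel programming. An iteration improves the lower-level solution with $x$ fixed, moves along a linearization of the lower-level KKT system, and tests the result with a merit function. The convergence proof needs an error bound for the KKT residual, which is derived from strict complementarity at every $x$. This is a strong hypothesis, since it prevents the active set from changing [7]. In Sect. 6 of [2] the authors propose to relax it by means of other feasibility measures with error bounds.

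For (1) such measures exist, the natural residual being one [12]. One might therefore expect a complexity like the $O(\varepsilon^{-2})$ optimality bound of Bueno and Martínez [5] for inexact restoration with smooth constraints. We show that the condition number enters the *exponent*, with the power $3/2$. Our results concern Algorithm 2.1 below, which retains the acceptance test of [2] with zero multiplier estimates and a penalty parameter bounded away from one.

1. For $\kappa\ge1024$, there are problems with linear $F$ on which every run from the feasible point with $x=0$ needs at least $c\,\varepsilon^{-\kappa^{3/2}/6000}$ iterations (Theorem 4.1). The feasibility measure may be any function with a Lipschitz error bound, and the steps may be chosen with full knowledge of the problem.
2. For normalized data, $[0,1]$ can be cut into $C\varepsilon^{-O(\kappa^{3/2})}$ intervals on each of which $(y',\gamma')$ varies by at most $\varepsilon$. The order $\kappa^{3/2}$ is optimal (Theorem 4.6).
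3. For smooth $F$, one version of the algorithm needs at most $C\varepsilon^{-O(\kappa^{3/2})}$ iterations (Theorem 4.7). It uses exact restoration and exact line search, and drops the sign constraints in the tangent step.

The factors $c$ and $C$ depend on $\kappa$, on the error-bound constant and on the parameters of the method, but not on $m$.

The closest earlier examples are the parametric quadratic programs with exponentially many breakpoints of Gärtner, Jaggi and Maria [6] and of Mairal and Yu [9]. They do not control the conditioning, and they count breakpoints of every size, whereas inexact restoration can step across small ones. We know of no earlier dimension-free bound like item 2. Other work on inexact restoration strengthens the optimality condition satisfied by limit points [3]. Methods based on the reduced objective reach Goldstein stationarity at rates whose exponents do not involve $\kappa$ [8]. Thus our lower bound describes the method, and not an intrinsic difficulty of (1).

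Several tools are borrowed. The link between complementarity and absolute value equations is classical [10]. Composing a folding map with itself is the device of [13]. Building a linear map from a Gram inequality, with unequal costs for two kinds of inputs, follows the adversary method in quantum query complexity [4]. Counting straight segments near a curve is familiar from interior-point methods [1], and Lemma 4.3 ends with a hole-filling argument [14].

Section 2 defines the class of methods and Sect. 3 constructs the example. The bounds are proved in Sect. 4, and Sect. 5 discusses their scope.

## 2 Inexact-restoration methods with an error bound

We write $\|\cdot\|$ for the Euclidean and spectral norms. The operations $|u|$, $u_\pm=\max(\pm u,0)$, $\operatorname{sgn}u$ and $\min$ act componentwise. Put $\zeta(x)=(y(x),\gamma(x))$, and define the error of a point $s=(x,y,\gamma)$ by
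$$e(s)=\|(y,\gamma)-\zeta(x)\|.$$
We make the following assumptions.

**B1.** The eigenvalues of $Q$ lie in $[1/\kappa,1]$, and $\|g\|\le1$.

**B2.** On $\mathbb R^{1+m}$, $\|\nabla F\|\le1$ and $\nabla F$ is $1$-Lipschitz.

**B3.** The feasibility measure $h$ is continuous and $\beta^{-1}e(s)\le h(s)\le\beta e(s)$.

Let $\varphi(x)=F(x,y(x))$. We call $x$ *$\varepsilon$-stationary* if it lies within $\varepsilon$ of a point $\xi\in[0,1]$ such that $\varphi'(\xi;d)\ge-\varepsilon$ for each feasible direction $d=\pm1$.

**Algorithm 2.1** The parameters are $r\in[0,1)$, $\bar\theta\in(0,1)$ and $\tau\ge12\kappa$. Given $s^k$, an iteration makes any choices that satisfy the following conditions.

*Step 1. Restoration.* The point $z^k$ has the same component $x^k$ as $s^k$, and $h(z^k)\le r\,h(s^k)$.

*Step 2. Tangent step.* The point $s^{k+1}$ satisfies $x^{k+1}\in[0,1]$, $F(s^{k+1})\le F(z^k)$ and
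$$e(s)\le\tau\,[e(z^k)+e(s^{k+1})]\quad\text{for all }s\text{ on the segment }[z^k,s^{k+1}].\tag{2}$$

*Step 3. Acceptance.* For some $\theta_k\in[0,\bar\theta]$, the quantities
$$
\begin{aligned}
Pred_k&=\theta_k[F(s^k)-F(s^{k+1})]+(1-\theta_k)[h(s^k)-h(z^k)],\\
Ared_k&=\theta_k[F(s^k)-F(s^{k+1})]+(1-\theta_k)[h(s^k)-h(s^{k+1})]
\end{aligned}
$$
satisfy $Pred_k\ge\frac12[h(s^k)-h(z^k)]$ and $Ared_k\ge0.1\,Pred_k$.

Step 3 consists of Steps 6 and 7 of [2, Algorithm 3.1], with $h$ as the feasibility measure and zero multiplier estimates. In the notation of [2], the bound $\theta_k\le\bar\theta<1$ holds whenever $\theta_{-1}+\sup_k\omega^k<1$. A trust region only restricts the choices further. We show below that the usual linearizations imply (2).

### 2.1 An absolute value equation

Set
$$\alpha=\sqrt\kappa,\qquad\rho=\frac{\alpha-1}{\alpha+1},\qquad\mu=1-\rho^2\in[1/\alpha,\,4/\alpha].$$
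The lower-level KKT conditions are $\gamma=Qy+xg+g_0$ and $\min(y,\gamma)=0$. With $u=y-\alpha\gamma$, the second condition reads $|u|=y+\alpha\gamma$. The first then becomes
$$u=T|u|+bx+c,\tag{3}$$
where
$$T=(I+\alpha Q)^{-1}(I-\alpha Q),\qquad b=-\alpha(I+T)g,\qquad c=-\alpha(I+T)g_0.\tag{4}$$
The map $Q\mapsto T$ is a bijection from the matrices in B1 onto the symmetric matrices of norm at most $\rho$.

For any $T$ with $\|T\|<1$, equation (3) has a unique solution $u(x)$ by contraction. This solution is continuous and piecewise affine, with finitely many breakpoints. Differences of solutions satisfy
$$\|\Delta y\|^2+\kappa\|\Delta\gamma\|^2=\tfrac12\big(\|\Delta u\|^2+\|\Delta|u|\|^2\big).\tag{5}$$
By (3)–(5), $(y,\gamma)$ is a Lipschitz function of $xg+g_0$ with constant $\alpha(1+\rho)/(1-\rho)=\kappa$. In particular, $\|\zeta'\|\le\kappa$.

### 2.2 Sufficient conditions for B3 and (2)

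**Lemma 2.2** *Assume B1 and let $N(s)=(Qy+xg+g_0-\gamma,\ \min(y,\gamma))$. Then $h=\|N\|$ satisfies B3 with $\beta=3\kappa$. Moreover, a step $(\Delta x,\Delta y,\Delta\gamma)$ from $(x,y,\gamma)$ satisfies (2) if, for every $j$,*
$$
\begin{aligned}
y_j>|\gamma_j|&\ \Longrightarrow\ y_j|\Delta\gamma_j|\le|\gamma_j|\,|\Delta y_j|,\\
\gamma_j>|y_j|&\ \Longrightarrow\ \gamma_j|\Delta y_j|\le|y_j|\,|\Delta\gamma_j|.
\end{aligned}\tag{6}
$$

*Proof* Write $N=(N_1,N_2)$. Clearly $\|N\|\le2e$. The pair $(y-N_2,\gamma-N_2)$ solves the KKT system with $g_0$ replaced by $g_0+(Q-I)N_2-N_1$. Hence
$$e\le\sqrt2\|N_2\|+\kappa(\|N_1\|+\|N_2\|)\le3\kappa\|N\|.$$

For (2), it now suffices to bound each component of $|N|$ on the segment by twice the sum of its values at the ends. This is clear for the affine map $N_1$. Fix a component of $N_2$, and let $n_t=\min(y_t,\gamma_t)$, $0\le t\le1$, be its values on the segment.

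If neither premise in (6) holds, then $|y_0|,|\gamma_0|\le|n_0|$, so $|n_t|\le|n_0|+|n_1|$. Otherwise assume, by symmetry, that $y_0>|\gamma_0|$. If $y_1\ge y_0$, then (6) gives $|\gamma_t|\le|\gamma_0|y_t/y_0<y_t$, so $n_t$ is affine. If $y_1<y_0$, then (6) gives $\gamma_t\le2|n_0|$ whenever $y_t>0$. Thus $n_t\le2|n_0|$, while $n_t\ge\min(n_0,n_1)$ by concavity. □

Condition (6) follows from the equations $\gamma_j\Delta y_j+y_j\Delta\gamma_j=0$, which hold on the tangent set of [2]. It also holds for linearizations of $\min(y_j,\gamma_j)$. For the Fischer–Burmeister function and $t=\gamma_j/y_j\in(-1,1)$ with $y_j>0$, linearization gives
$$|\Delta\gamma_j|=t^2\,\frac{\sqrt{1+t^2}+t}{\sqrt{1+t^2}+1}\,|\Delta y_j|\le|t|\,|\Delta y_j|,$$
so this choice is covered too.

## 3 Description of the example

In this section $\kappa\ge1024$, so that $\mu\le1/8$. Define
$$H=\lfloor1/(2\mu)\rfloor,\qquad M=2^H,\qquad\sigma=\sqrt{1-16\mu^2}.$$
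We have $M-2\ge2^{H-1}\ge2^{1/(4\mu)}$ and $\ln(1/\sigma)\le16\mu^2$. Therefore
$$\frac{\ln(M-2)}{\ln(1/\sigma)}\ge\frac{\ln2}{64\mu^3}\ge\frac{\kappa^{3/2}}{6000}.\tag{7}$$

A *cell* is a system
$$(o,u)=U(x,\rho|u|)+c,\qquad\|U\|\le1,\tag{8}$$
where $U$ is a square matrix, $x$ is a scalar input and $o$ is a scalar output. It determines $u(x)$ and $o(x)$ uniquely. We build a cell whose output sweeps one interval $M$ times, each time with slope $\sigma$. The power $3/2$ arises because $\log M$ has order $\sqrt\kappa$, while $1-\sigma$ has order $1/\kappa$.

**Lemma 3.1** *There are a cell with $\dim u<6M$, a number $\omega>0$, and $M$ disjoint closed intervals of length $\omega$ in $(0,1/2)$, each of which is mapped by $o$ affinely, with slope $\sigma$, onto $[0,\sigma\omega]$.*

*Proof* Let $x_k=\Lambda^k$ for $0\le k\le M$, where $\Lambda$ is large. We prescribe a value $u^k$ and a derivative $d^k$ at each of $x_1,\dots,x_M$, and then find $U$.

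*The prescribed data.* Normalized rows of a Sylvester–Hadamard matrix give orthonormal vectors $p_0,\dots,p_M\in\mathbb R^{2M}$ with $|p_k|=p_0$. Let $\mathbf e_1,\dots,\mathbf e_M$ be the unit vectors of $\mathbb R^M$. Define positive numbers $\eta_i$ by
$$\eta_1^2=\frac1{10\mu},\qquad\eta_1\eta_2=\frac1{1+\rho^2},\qquad\eta_3^2=3\mu\eta_2^2.$$
Note that $\eta_2^2\le4\mu$. The vectors $u^k$ and $d^k$ have four blocks, the first three being as follows.

| Block | $u^k$ | $d^k$ | $\operatorname{sgn}(u^k)\,d^k$ |
|---|---|---|---|
| 1 | $\eta_1x_k(p_0+p_k)-p_0$ | $\eta_2(p_0-p_k)$ | $-\eta_2(p_0-p_k)$ |
| 2 | $\eta_1\sum_{i\ne k}x_i\mathbf e_i-\mathbf e_k$ | $-\eta_2\mathbf e_k$ | $\eta_2\mathbf e_k$ |
| 3 | $p_k$ | $\eta_3p_0$ | $\eta_3p_k$ |

For block 4, bisect $\{1,\dots,M\}$ repeatedly. There is one coordinate for each resulting set $D=\{a+1,\dots,a'\}$ of size $2^{H-i}$, $0\le i<H$. Put $d^k_D=0$ and
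$$u^k_D=\sqrt{\lambda_i}\,\big(x_{\operatorname{median}(a,k,a')}-x_{(a+a')/2}\big),\qquad\lambda_i=\frac{\chi^i}{2(1+\rho^2)},\qquad\chi=\frac{2\rho^2}{1+\rho^2}.$$

We require $U$ to realize the *tangent pairs*
$$(1,\ \rho\operatorname{sgn}(u^k)d^k)\ \mapsto\ (\sigma,\ d^k),\qquad1\le k\le M,$$
and the *chord pairs*
$$\Big(1,\ \rho\,\frac{|u^l|-|u^{l-1}|}{x_l-x_{l-1}}\Big)\ \mapsto\ \Big(0,\ \frac{u^l-u^{l-1}}{x_l-x_{l-1}}\Big),\qquad2\le l\le M.$$
Let $W$ be the Gram matrix of the left members minus the Gram matrix of the right members.

*The limit of $W$.* As $\Lambda\to\infty$, both quotients in chord pair $l$ tend to $\eta_1(p_0+p_l)$ in block 1, to $-\eta_1\mathbf e_l$ in block 2, and to zero in block 3. In coordinate $D$ both vanish unless $l\in D$. If $l\in D$, the right quotient is $\sqrt{\lambda_i}$. The left quotient is $-\sqrt{\lambda_i}$ on the first half of $D$ and $\sqrt{\lambda_i}$ on the second half.

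Since $\mu\lambda_i=(\chi^i-\chi^{i+1})/2$, the contribution of block 4 to the entry of two chords separated by a bisection at depth $i$ is
$$-\mu\sum_{j<i}\lambda_j-(1+\rho^2)\lambda_i=-\tfrac12.$$
Its contribution to a diagonal chord entry is $-(1-\chi^H)/2$. Writing $\delta_{kl}$ for the Kronecker symbol, the limiting entries of $W$ are therefore
$$
\begin{aligned}
\text{tangent–tangent:}\quad&16\mu^2-\mu\eta_2^2(1+2\delta_{kl})+\eta_3^2(\rho^2\delta_{kl}-1)\\
&\qquad=4\mu(4\mu-\eta_2^2)+\mu\eta_2^2(3\rho^2-2)\delta_{kl},\\
\text{tangent–chord:}\quad&1-(1+\rho^2)\eta_1\eta_2\,[(1-\delta_{kl})+\delta_{kl}]=0,\\
\text{chord–chord:}\quad&1-\mu\eta_1^2(1+2\delta_{kl})-\tfrac12+\tfrac12\chi^H\delta_{kl}=\tfrac25+\big(\tfrac12\chi^H-\tfrac15\big)\delta_{kl}.
\end{aligned}
$$
Here $3\rho^2>2$ and $\chi^H\ge1-H\mu\ge1/2$. So the limit is positive definite, and we may fix $\Lambda$ for which $W$ is positive definite.

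*The cell.* The left members are now linearly independent, and the prescribed map is a contraction on their span. Extend it by zero on the orthogonal complement to obtain $U$. Choose $c$ so that $(x,o,u)=(x_1,0,u^1)$ solves (8). By the chord pairs, every $(x_k,0,u^k)$ solves (8).

Since $d^k$ vanishes wherever $u^k$ does, the tangent pairs show that, near $x_k$,
$$u(x)=u^k+(x-x_k)d^k,\qquad o(x)=\sigma(x-x_k).$$
Take intervals of a common small radius about the points $x_k$. Finally, translate $x$ and $o$, and multiply $(x,o,u)$ by a small positive number. These operations change only $c$, and they give the stated normalization. □

**Proposition 3.2** *For every $n\ge1$ there is a lower-level problem satisfying B1, with $m<12Mn$, and a nested family of closed intervals of levels $0,\dots,n$ with the following properties.*

1. *The interval of level $0$ is $[0,1]$. An interval of level $i<n$ contains $M$ disjoint intervals of level $i+1$, its children. Intervals of level $i\ge1$ have length $\omega^i$ and lie in $(0,1/2)$.*
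2. *On an interval of level $i<n$, the uniform distance from $\zeta$ to any affine map is at least $c_0\sigma^n\omega^i$, where $c_0=\omega/(2\sqrt{1+\kappa})$.*

*Proof* Connect $n$ scaled copies of the cell:
$$o_0=x,\qquad(o_{i+1},u_{(i)})=U(o_i,\rho|u_{(i)}|)+(\sigma\omega)^ic,\qquad0\le i<n.$$
By homogeneity and induction, $o_i$ maps each of $M^i$ intervals affinely, with slope $\sigma^i$, onto $[0,(\sigma\omega)^i]$. These are the intervals of level $i$.

On such an interval, $o_{i+1}$ takes the values $0,(\sigma\omega)^{i+1},0$ at three increasing points. Its distance from affine functions is thus at least $(\sigma\omega)^{i+1}/2$. Since $o_i$ is affine there and $\|U\|\le1$, the same bound holds for $|u_{(i)}|$.

Eliminating the $o_i$ gives an equation (3) for $u=(u_{(0)},\dots,u_{(n-1)})$. Adding the contraction inequalities of the cells gives $\|Tv+b\xi\|^2\le\rho^2\|v\|^2+\xi^2$ for all $v,\xi$. Hence $\|T\|\le\rho$ and $\|b\|\le1$.

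To obtain a symmetric matrix, put
$$\widetilde T=\frac12\begin{pmatrix}T+T^T&T-T^T\\T^T-T&-T-T^T\end{pmatrix}.$$
It maps $(v,v)$ to $(Tv,-Tv)$ and $(v,-v)$ to $(T^Tv,T^Tv)$, so $\|\widetilde T\|\le\rho$. The vector $\tilde u=(u,-u)$ solves (3) with data $\widetilde T$, $(b,-b)$, $(c,-c)$. Define $Q,g,g_0$ from these data by (4). Then $\|g\|\le\sqrt2/(\alpha(1-\rho))\le1$, so B1 holds. Property 2 follows from $|\tilde u|=y+\alpha\gamma$. □

## 4 Complexity results

### 4.1 The lower bound

The acceptance test allows infeasibility to be carried from one iteration to the next. A long step can therefore pay for several later steps that cross breakpoints. The proof shows that this allowance decays too quickly to help.

**Theorem 4.1** *Fix $\kappa\ge1024$ and $\beta,r,\bar\theta,\tau$. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some problem (1) satisfying B1 and B2, with $F=-2\varepsilon x$ and $m=O(\log(1/\varepsilon))$, has the following property. For every $h$ satisfying B3, every run of Algorithm 2.1 from $s^0=(0,\zeta(0))$ needs at least*
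$$c\,\varepsilon^{-\kappa^{3/2}/6000}$$
*iterations to reach $x\ge1/2$, and hence to reach an $\varepsilon$-stationary point. All constants depend only on the fixed parameters.*

*Proof* Put $h_k=h(s^k)$ and
$$q=1-\frac{1-r}{20},\qquad E=\frac{2\varepsilon\bar\theta}{(1-\bar\theta)(1-q)}.$$
By Step 2, the sequence $x^k$ is nondecreasing. Steps 1 and 3 give $Ared_k\ge(1-q)h_k$. Dividing by $1-\theta_k$, we obtain
$$h_{k+1}\le qh_k+(1-q)E\,(x^{k+1}-x^k),\qquad h_0=0.\tag{9}$$

Fix an integer $D\ge2$ with $2q^{M^{D-2}-1}\le\omega^2$. Let $n$ be the largest integer such that
$$4\tau\beta E<c_0\sigma^n\omega^{D+1}.\tag{10}$$
Then $n=\ln(1/\varepsilon)/\ln(1/\sigma)+O(1)$. Take the lower level of Proposition 3.2, and consider a run up to its first iterate with $x\ge1/2$. We identify step $k$ with the interval $[x^k,x^{k+1}]$.

By (2) and B3, on step $k$ the function $\zeta$ is within $\tau\beta(h_k+h_{k+1})$ of an affine map. If this step contains an interval of level $i<n$, it follows that
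$$\tau\beta(h_k+h_{k+1})\ge c_0\sigma^n\omega^i.\tag{11}$$

Call an interval $J$ of level $i$ *controlled* if every step $k$ that meets $J$ has $h_k,h_{k+1}\le2E\omega^{i-1}$. By (9), $h_k\le E$ for all $k$, so $[0,1]$ is controlled. Suppose that $J$ is controlled and $i+D<n$. By (10) and (11), no step contains a descendant of $J$ of level $i+D$. Each such descendant therefore contains an iterate.

Let $J'$ be a child of $J$, with children $J'_1<\dots<J'_M$. Let $k_0$ and $k_1$ be the first and last indices of iterates in $J'_1$, and let $k_2$ be the first index of an iterate in $J'_M$. Then $k_1-k_0\ge M^{D-2}-1$. Steps $k_0,\dots,k_2-1$ lie in $J'$, so their lengths are at most $\omega^{i+1}$. For $k_1\le k\le k_2$, (9) gives
$$h_k\le q^{k-k_0}\,2E\omega^{i-1}+E\omega^{i+1}\le2E\omega^{i+1}.$$
Thus $J'_2,\dots,J'_{M-1}$ are controlled.

Consequently, $J$ has at least $M(M-2)$ controlled descendants of level $i+2$. For the largest even $i<n-D$ there are at least $(M-2)^i$ controlled intervals of level $i$, and each contains an iterate. The run therefore has at least $(M-2)^{n-D-2}$ iterations, and (7) completes the proof. □

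### 4.2 Oscillation of the derivative

We now prove that no example has an exponent of higher order. Let $u$ solve (3) on $\mathbb R$, where $T$ is any matrix with $\|T\|^2\le1-\mu$. Away from breakpoints, write $G=|u|'$. Define
$$\|v\|_T^2=\|v\|^2-\|Tv\|^2,\qquad\psi(v)=\|Tv+b\|^2-\|v\|^2.$$
Then $\mu\|v\|^2\le\|v\|_T^2\le\|v\|^2$. Also $\psi(G)=0$, because $u'=TG+b$ and $\|u'\|=\|G\|$.

For a bounded open interval $J$ of length $|J|$, let $Z(J)$ be the set of indices $j$ such that $u_j$ has a zero in $J$. Every other component has a constant sign $\epsilon_j$ on $J$. Put
$$V(J)=\{v:\ v_j=\epsilon_j(Tv+b)_j\ \text{for }j\notin Z(J)\},\qquad A(J)=\max_{v\in V(J)}\psi(v).$$
If $v^J$ is the maximizer, then $\psi(v)=A(J)-\|v-v^J\|_T^2$ on $V(J)$. The values of $G$ on $J$ belong to $V(J)$. Hence $A(J)\ge0$ and
$$\|G(x)-G(x')\|_T\le2\sqrt{A(J)}\qquad(x,x'\in J).\tag{12}$$

**Lemma 4.2** *Let $Z=Z(J)$. On $J$, the subvector $u_Z$ solves an equation of the form (3) whose matrix $T'$ satisfies $\|T'\|^2\le1-\mu$. The map $v\mapsto v_Z$ is a bijection from $V(J)$ onto $\mathbb R^Z$ that carries $\psi$ and the $\|\cdot\|_T$-distance to their counterparts for this equation.*

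*Proof* Write $v=|u|$ in (3), and substitute $u_j=\epsilon_jv_j$ for $j\notin Z$. Since $\|T\|<1$, the equations with $j\notin Z$ determine these $v_j$ as affine functions of $(v_Z,x)$. Eliminating them gives the reduced equation, and the same elimination parametrizes $V(J)$ by $v_Z$.

The indices outside $Z$ contribute zero to $\psi(v)$ for $v\in V(J)$. They also contribute zero to $\|w\|_T^2$ when $w$ is a difference of two points of $V(J)$. Thus $\|w_Z\|^2-\|T'w_Z\|^2=\|w\|_T^2\ge\mu\|w_Z\|^2$. □

In the next two lemmas we assume that
$$\max\psi=1,\qquad u(0)\le0.\tag{13}$$
Let $v^*$ maximize $\psi$, and put $R=2/\sqrt\mu$. Stationarity gives $v^*=T^T(Tv^*+b)$, so $1\ge\mu\|Tv^*+b\|^2$. Since $\psi(v)=1-\|v-v^*\|_T^2$, we obtain
$$\psi(v)\ge0\ \Longrightarrow\ \|v\|\le\|Tv+b\|\le R.\tag{14}$$
In particular $\|u'\|\le R$. Integrating each component from one of its zeros and using Minkowski's inequality gives
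$$\|u_{Z(J)}(x)\|\le R\,|J|\qquad(x\in J).\tag{15}$$

For $x>0$ define
$$\bar v(x)=\frac{|u(x)|-|u(0)|}x,\qquad w^+(x)=\frac{u(x)_+}x,\qquad w^-(x)=\frac{|u(0)|-u(x)_-}x.$$
Then
$$\bar v=w^+-w^-,\qquad T\bar v+b=\frac{u(x)-u(0)}x=w^++w^-.\tag{16}$$
We have $\psi(\bar v)\ge0$, so $\bar v$ and $w^\pm$ have norm at most $R$. By (16), $w^\pm$ are affine functions of $\bar v$ with Lipschitz constant at most one.

**Lemma 4.3** *Assume (13) and put $p=80/\mu$. For $t>0$, any family of nonoverlapping intervals $[x,x']\subset(0,\infty)$ with $\|\bar v(x)-\bar v(x')\|\ge Rt$ has at most $(3/t)^p$ members.*

*Proof* We may assume $t\le2$. Take $2^n$ members of the family and list their $2^{n+1}$ endpoints in order. Regard $\bar v$ and $w^\pm$ as functions on this list, with the uniform probability. Let $P_i$ denote averaging over $2^i$ consecutive blocks of equal size. Put
$$E_i^2=\mathbb E\|\bar v-P_i\bar v\|^2,\qquad d_0=R,\qquad d_i^2=E_{i-1}^2-E_i^2=\mathbb E\|(P_i-P_{i-1})\bar v\|^2.$$
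By (16) and $\|T\|^2\le1-\mu$,
$$\mu E_i^2\le-4\cdot2^{-i}\sum_j\sum_B\operatorname{Cov}_B(w_j^+,w_j^-),\tag{17}$$
where $B$ runs over the $2^i$ blocks.

Fix $j$. The function $f(x)=|u_j(0)|/x$ is nonnegative and nonincreasing. We have $w_j^-\le f$, with equality wherever $w_j^+>0$. Let $f_B$ be the minimum of $f$ on $B$, and let $w_B^\pm$ be the means of $w_j^\pm$ on $B$. Then
$$-\operatorname{Cov}_B(w_j^+,w_j^-)\le w_B^+\,(w_B^--f_B)_+.$$
The nonempty intervals $(f_B,w_B^-)$ are disjoint, because $w_B^-\le\max_Bf$ and $f$ is monotone. Their total length is at most $\max_B|w_B^-|$. Hence
$$-\sum_B\operatorname{Cov}_B(w_j^+,w_j^-)\le\max|P_iw_j^+|\cdot\max|P_iw_j^-|.$$

A function that is constant on $2^l$ equal blocks has maximum modulus at most $2^{l/2}$ times its root mean square. Expanding $P_i=P_0+\sum_{l=1}^i(P_l-P_{l-1})$ therefore gives
$$\Big(\sum_j\max|P_iw_j^\pm|^2\Big)^{1/2}\le\sum_{l=0}^i2^{l/2}d_l.$$
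Put $S_i=\sum_{l=0}^i2^{-(i-l)/2}d_l^2$. By (17) and the Cauchy–Schwarz inequality,
$$\mu E_i^2\le4\Big(\sum_{l=0}^i2^{-(i-l)/2}d_l\Big)^2\le14S_i.$$

The quantity $\Phi_i=E_i^2+S_i$ thus satisfies $\Phi_i\le15S_i/\mu$ and
$$\Phi_{i+1}=\Phi_i-(1-2^{-1/2})S_i\le(1-\mu/52)\Phi_i.$$
Since $\Phi_0\le2R^2$ and $E_n^2\ge R^2t^2/4$, we get $2^n\le(3/t)^{73/\mu}$. For the largest possible $n$, the family has fewer than $2^{n+1}\le(3/t)^p$ members. □

**Lemma 4.4** *Assume (13). Let $x\in J$, $x>0$, $\delta=|J|/x$, and suppose that $\|\bar v(x)-\bar v(2x)\|\le Rt$.*

1. *If $v\in V(J)$ and $\psi(v)\ge0$, then $\psi(v)+\|v-\bar v(x)\|_T^2\le R^2(8t+12\delta)$.*
2. *If $a>0$ and $J_0$ is an open interval containing $0$, with $A(J_0)\ge1-a^2$ and $|J_0|\le ax$, then*
$$A(J)\le4R^2\Big[\delta+a+\big(\sqrt{1-A(J)}+a\big)(t+\delta)\Big].$$

*Proof* Let $v$ be as in part 1, and put $v'=Tv+b$. Polarization gives
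$$\frac{\psi(v)+\psi(\bar v(x))+\|v-\bar v(x)\|_T^2}2=\frac{\langle v',u(x)\rangle-\langle v,|u(x)|\rangle}x+\frac{\langle v'+v,|u(0)|\rangle}x.\tag{18}$$
Only indices in $Z(J)$ contribute to the first term on the right. By (14) and (15), this term is at most $2R^2\delta$.

The vector $v'+v$ is supported on $S=Z(J)\cup\{j:u_j>0\text{ on }J\}$. From $w^-(2x)\le|u(0)|/(2x)$ we get
$$|u(0)|\le2x\,[w^-(x)-w^-(2x)]+2u(x)_-.$$
On $S$, the vector $u(x)_-$ vanishes outside $Z(J)$. Therefore
$$\|u_S(0)\|\le2Rx(t+\delta).\tag{19}$$
Part 1 follows from (18), (19), $\|v'+v\|\le2R$ and $\psi(\bar v(x))\ge0$.

For part 2, take $v=v^J$. By (15), the indices in $Z(J_0)$ contribute at most $2R^2a$ to the last term of (18). At the other indices $u_j<0$ on $J_0$, so $(Tv^{J_0}+b+v^{J_0})_j=0$. The restriction of $v'+v$ to these indices thus has norm at most
$$2\|v^J-v^{J_0}\|\le R\big(\|v^J-v^*\|_T+\|v^{J_0}-v^*\|_T\big)\le R\big(\sqrt{1-A(J)}+a\big).$$
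Combining this with (18) and (19) proves part 2. □

**Proposition 4.5** *Let $a=\mu/500$ and $P=3p/a^2=6\cdot10^7\mu^{-3}$. There is $K$, depending only on $\mu$, such that for every $\varepsilon>0$ each bounded open interval $J$ can be cut into at most*
$$\max\{1,\ K(4A(J)/\varepsilon^2)^P\}$$
*intervals on each of which the values of $G$ have $\|\cdot\|_T$-diameter at most $\varepsilon$.*

*Proof* We use induction on the least integer $n\ge0$ with $(4A(J)/\varepsilon^2)^P\le2^n$, treating all equations with the given $\mu$ at once. The case $n=0$ is (12).

Let $n>0$. By Lemma 4.2 and a common scaling of $b,c,\varepsilon$, we may assume $A(J)=\max\psi=1$ and $\varepsilon<2$. We cut the whole line into *finished* intervals, which already have the required property, and *remaining* intervals, to which the induction hypothesis will apply.

*The central interval.* Call an interval $J'$ *heavy* if $A(J')>1-a^2$. The interval $J$ is heavy. Let $\ell$ be the infimum of the lengths of heavy intervals.

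If $\ell>0$, choose a heavy $J_0$ with $|J_0|<2\ell$. If $\ell=0$, choose a heavy $J_0$ so short that an interval of length $2|J_0|/a$ contains at most one breakpoint. Translate $x$ so that $0\in J_0$. Change the signs of components of $u$, and of the corresponding rows of (3), so that $u(0)\le0$. This leaves $G$, $\psi$, $\|\cdot\|_T$ and the sets $V(\cdot)$ unchanged, and (13) now holds.

Put $X_0=|J_0|/a$. If $\ell=0$, cut $(-X_0,X_0)$ into at most two finished intervals. If $\ell>0$, cut it into $\lceil4/a\rceil$ equal remaining intervals. These are shorter than $\ell$, so each has $A\le e^{-a^2}$.

*The outer intervals.* We describe the positive half-line; the negative one is treated by reflection. Put $X_i=2^iX_0$, and call $[X_i,2X_i]$ the $i$th *shell*. Let $Rt_i$ be the Euclidean diameter of $\bar v([X_i,4X_i])$, so that $t_i\le2$. Apply Lemma 4.3 separately to even and odd $i$ on each half-line. It shows that
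$$\text{at most }4(3/t)^p\text{ shells have }t_i>t.\tag{20}$$

Put $t_*=\mu\varepsilon^2/288$, and suppose first that $t_i\le t_*$. Apply Lemma 4.4(1) with $v=G(x)$ and intervals shrinking to $x$. This gives $\|G(x)-\bar v(x)\|_T\le\varepsilon/3$ on the shell. Starting at $X_0$, make a cut whenever $\bar v$ has moved a distance $\varepsilon/6$ from its value at the previous cut. By Lemma 4.3 there are at most $(18R/\varepsilon)^p$ cuts. They divide the union of the shells with $t_i\le t_*$ into finished intervals.

If $t_i>t_*$, cut the shell into $\lceil1/(at_i)\rceil$ equal remaining intervals. By (20), the total number of finished and remaining intervals is at most $K_0(4/\varepsilon^2)^{p+1}$, with $K_0$ depending only on $\mu$.

*Decrease of $A$.* Let $J'$ be a remaining interval in a shell with $t=t_i\in(2^{-l},2^{1-l}]$, where $l\ge0$. We say that $J'$ has class $l$, and we assign class $0$ to the central remaining intervals. We claim that
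$$A(J')\le e^{-a^2(l+1)}.\tag{21}$$
This is already known for the central intervals. For the others, Lemma 4.4 applies with $\delta\le at$ and yields
$$A(J')\le\frac{36t}\mu,\qquad A(J')\le\frac14+\frac{32t}\mu\sqrt{1-A(J')}.$$
The second inequality gives
$$1-A(J')\ge\min\{\tfrac12,(\mu/(128t))^2\}\ge\min\{\tfrac12,4^la^2\},$$
which proves (21) when $a^2(l+1)\le1/2$. Otherwise $1/a<\sqrt{2(l+1)}\le2^{(l+1)/2}$. The first inequality then gives $A(J')\le2^{-(l+1)}/a\le2^{-(l+1)/2}$, and (21) follows again.

*Summation.* By (20) and $p\ge80$, the number of remaining intervals of class $l$ is at most
$$4(3\cdot2^l)^p\,2^{l+1}/a+\lceil4/a\rceil\le8^{p(l+1)}.$$
Since $Pa^2=3p$, (21) gives
$$\sum_{J'}A(J')^P\le\sum_{l\ge0}(8/e^3)^{p(l+1)}\le\tfrac12.$$
In particular, the induction hypothesis applies to every $J'$. The resulting number of intervals is at most
$$K_0(4/\varepsilon^2)^{p+1}+\tfrac12K(4/\varepsilon^2)^P.$$
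Taking $K=2K_0$ completes the induction. □

**Theorem 4.6** *Let $\mathcal N(\kappa,\varepsilon)$ be the supremum, over all lower levels satisfying B1 in all dimensions, of the least number of intervals into which $[0,1]$ can be cut so that the values of $\zeta'$ on each have diameter at most $\varepsilon$. There is an absolute constant $c_2$ such that, for $0<\varepsilon\le1$,*
$$\mathcal N(\kappa,\varepsilon)\le C(\kappa)\,\varepsilon^{-c_2\kappa^{3/2}}.$$
*If $\kappa\ge1024$, then also $\mathcal N(\kappa,\varepsilon)\ge c(\kappa)\,\varepsilon^{-\kappa^{3/2}/6000}$ for some $c(\kappa)>0$.*

*Proof* The identity (5) also holds for differences of derivatives. With $\Delta u'=T\Delta G$, it gives $\|\Delta\zeta'\|\le\|\Delta G\|_T/\sqrt\mu$. Moreover, $\max\psi\le\|b\|^2/\mu\le4\kappa/\mu$. The upper bound follows from Proposition 4.5 and $\mu\ge\kappa^{-1/2}$, with $c_2=1.2\cdot10^8$.

For the lower bound we may assume that $\varepsilon$ is small. Use Proposition 3.2 with the largest $n$ such that $\varepsilon<c_0\sigma^n$. Each of the $M^{n-1}$ intervals of level $n-1$ must contain a cut, since otherwise $\zeta$ would be within $\varepsilon\omega^{n-1}$ of an affine map on it. Now apply (7). □

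### 4.3 The upper bound

**Theorem 4.7** *Assume B1–B3 and let $0<\varepsilon\le1$. From any $s^0$ with $x^0\in[0,1]$, Algorithm 2.1 with exact restoration and the step rule (22) below reaches an $\varepsilon$-stationary point in at most $C\varepsilon^{-c_2\kappa^{3/2}}$ iterations. The constant $C$ depends only on $\kappa$, $\beta$ and $\bar\theta$. The points $s^k$ need not satisfy $y,\gamma\ge0$.*

*Proof* If $x^0$ is not $\varepsilon$-stationary, we may assume by reflection that $x^0<1$ and $\varphi'(x^0;1)<-\varepsilon$. Fix $\theta_k=\theta=\min\{\bar\theta,1/(2+2\beta)\}$. While $x^k<1$ and $\varphi'(x^k;1)<-\varepsilon$, set
$$z^k=(x^k,\zeta(x^k)),\qquad d^k=(1,\zeta'(x^k;1)),\qquad s^{k+1}=z^k+\delta_kd^k,$$
where
$$\delta_k=\max\Big\{\delta:\ 0\le\delta\le\min\Big(\frac\varepsilon{2\kappa^2},\,1-x^k\Big),\ \ h(z^k+\delta d^k)\le0.4\,\theta\varepsilon\delta\Big\}.\tag{22}$$

The direction $d^k$ keeps $\gamma_j=0$ when $y_j>0$, and keeps $y_j=0$ when $\gamma_j>0$. Hence (6) and (2) hold. By B2 and $\|\zeta'\|\le\kappa$,
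$$F(z^k)-F(s^{k+1})\ge\varepsilon\delta_k-\kappa^2\delta_k^2\ge\tfrac12\varepsilon\delta_k,\qquad F(s^k)-F(z^k)\ge-\beta h(s^k).$$
It follows that $Pred_k\ge\frac12\theta\varepsilon\delta_k+\frac12h(s^k)$, and then $Ared_k\ge Pred_k-h(s^{k+1})\ge0.1\,Pred_k$. So the iteration is admissible.

Take the partition of Theorem 4.6 with tolerance $\varepsilon'=0.4\,\theta\varepsilon/\beta$. By B3, the inequality on $h$ in (22) holds at least until the next partition point. Each step therefore has length $\varepsilon/(2\kappa^2)$, or reaches or passes a new partition point. There are at most $2\kappa^2/\varepsilon+\mathcal N(\kappa,\varepsilon')$ steps.

Let $[x^k,x^{k+1}]$ be the last step, and let $\xi$ minimize $\varphi(x)+\varepsilon x$ on it. Then $\xi>x^k$, so $\varphi'(\xi;-1)\ge\varepsilon$. By minimality or by the stopping rule, either $\xi=1$ or $\varphi'(\xi;1)\ge-\varepsilon$. Since $|x^{k+1}-\xi|\le\varepsilon$, the point $x^{k+1}$ is $\varepsilon$-stationary. □

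If strict complementarity holds on all of $[0,1]$, then $\zeta$ is affine and the same rule stops within $2\kappa^2/\varepsilon+1$ iterations. The growth of the exponent is thus due to changes of the active set.

## 5 Conclusions and future research

For problem (1), a feasibility measure with a Lipschitz error bound does permit inexact restoration without strict complementarity, and the number of iterations can be bounded independently of the lower-level dimension. Within Algorithm 2.1, however, the best worst-case bound is a polynomial in $1/\varepsilon$ of degree $\Theta(\kappa^{3/2})$ as $\kappa\to\infty$. No choice of lower-level solver, trust region or measure satisfying B3 lowers this order.

The result is asymptotic. The two absolute constants in the exponent are far apart, and we have not estimated the factor $c$ in Theorem 4.1, which depends on the limiting argument in Lemma 3.1. The theorem does not apply to the product residual used in [2], which need not satisfy B3. It also does not cover multiplier terms in the merit function, filters, or nonmonotone tests that violate (9).

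Apart from monotonicity of $x^k$, the lower bound uses only the error bound, the restoration condition, (2) and (9). A method with an exponent independent of $\kappa$ must give up one of these. It remains open whether Theorem 4.7 extends to several upper-level variables or to nonquadratic lower levels.
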